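# EXACT FORMULATIONS OF THE DETERMINISTIC KANBAN SYSTEM WITH FEW INTEGER VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bitran and Chang reduced the choice of Kanbans in a deterministic capacitated assembly tree, with $N$ upstream stages and $T$ periods, to a linear program with $NT+N$ integer variables. We show that $O(\kappa 2^\kappa N\log(2NT))$ integer variables suffice, where $\kappa\le N$ is the number of distinct container sizes measured in units of final product. The formulation is exact, can be built in polynomial time, and allows arbitrary sizes, capacities and demands. The count is optimal within a factor $O(\kappa)$ when $\kappa\ge4$, $N\ge2\kappa$, and $T$ exceeds a constant times $(N2^\kappa)^3$. With data in binary, we also show that the problem is solvable in polynomial time for every fixed $N$ and is NP-hard for $N=O(\log T)$.

## 1. INTRODUCTION

A Kanban system controls production through a single decision per stage, namely how many cards circulate there. Everything else follows from the operating rules. The standard optimization model nevertheless has an integer variable for every stage in every period, because production comes in whole containers. This paper asks how many of those variables are needed.

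### 1.1 Summary of the Setting

The stages form an assembly tree whose root must meet a given production schedule. Each upstream stage fills one container per available card, as far as its capacity and its supplies permit. A card is released when the next stage opens the container, and it can be used again one period later. Management chooses the cards injected at the start so that the schedule is met at least cost.

### 1.2 Purposes of the Paper

Bitran and Chang [4] gave a nonlinear model (M) of this system. Their main result is that (M) has the same feasible card vectors as a linear model (M0) with $NT+N$ integer variables. They reduced the count to $N$ when each container feeds exactly one container of the next stage. When each container feeds an integral number of them, they obtained an asymptotically optimal linear programming approximation.

Li and Co [11] later studied Kanban assignment by dynamic programming. Bard and Golany [3] and Watanabe and Hiraki [14] developed integer programming models with several products. Akturk and Erhun [1] survey the area. We know of no earlier polynomial algorithm for (M) with a fixed number of stages, and of no lower bound on the number of integer variables it needs.

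Our purposes are as follows.

1. For arbitrary containers, we reduce the dependence of the number of integer variables on $T$ from linear to logarithmic (Theorem 3.1). This leads to a polynomial algorithm for fixed $N$ (Theorem 3.2).
2. We give a second exact formulation, of pseudo-polynomial size, whose number of integer variables does not depend on $T$. It extends the $N$-variable count and the asymptotic approximation of [4] to all container sizes (Theorems 4.1 and 4.2).
3. We prove nearly matching lower bounds. In particular, both the logarithm of $T$ and the exponential in $\kappa$ are necessary (Theorems 4.3 and 4.4).

Several tools are borrowed. The simulation of Boolean circuits by linear inequalities is due to Valiant and Yannakakis; see [2]. By itself it gives a formulation with one binary variable per bit of the card vector, a count that grows with the magnitude of the data. Our bound has no such dependence. Running an algorithm symbolically goes back to Megiddo [13], and describing a run by a few of its constraints resembles sample compression [7]. Splitting variables by residue class is related to [6, 10]. The lower bounds use the midpoint lemma of Lubin, Vielma and Zadik [12], and the idea of storing many logical variables in residues of one integer, as in Lagarias [9].

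## 2. MODEL DESCRIPTION

Stage $0$ is final assembly. Stage $n\in\{1,\dots,N\}$ has successor $s(n)<n$, and $P(n)$ is the set of immediate predecessors of $n$. We write $\lfloor x\rfloor_q=q\lfloor x/q\rfloor$ and $\lceil x\rceil_q=q\lceil x/q\rceil$.

**Parameters**

- $\alpha^n\ge1$: units of item $n$ in a container.
- $e^n\ge1$: units of item $n$ used per unit of item $s(n)$. Put $E^n=e^n\alpha^{s(n)}/\alpha^n$.
- $\beta^n_t\ge0$: capacity of stage $n$ in period $t$, in containers.
- $V^n_0\ge0$ and $0\le W^n_0<\alpha^n$: initial full containers and loose units. Put $w^n=W^n_0/\alpha^n$.
- $X^0_t\ge0$: required final production in period $t$, in containers.
- $C^n>0$: value of a container.

The $C^n$ are rational, and $\alpha^n,e^n,\beta^n_t,V^n_0,W^n_0,X^0_t$ are integers. All are listed in binary, and $|I|\ge NT$ denotes the input length.

**Variables**

- $U^n\in\mathbb Z_+$: cards injected at stage $n$ (written $U^n_0$ in [4]).
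- $S^n_t$: cumulative production in containers, with $S^n_0=0$ and $S^0_t=X^0_1+\dots+X^0_t$.

Model (M) minimizes $Z(U)=\sum_n C^n(U^n+V^n_0+1-1/\alpha^n)$ over the set $\mathcal F$ of vectors $U$ for which the operating rules meet the schedule. We use it only through the following result.

**Theorem 2.1** ([4, Theorem 3.1]). *Fix $0<\varepsilon<\min_n1/\alpha^n$. A vector $U\in\mathbb Z_+^N$ is in $\mathcal F$ if and only if there are integers $S^n_t$ such that, for all $n,t\ge1$,*

$$S^n_t+V^n_0+w^n\ge E^nS^{s(n)}_t,\tag{2.1}$$
$$S^n_t\le U^n+E^nS^{s(n)}_{t-1}-w^n+1-\varepsilon,\tag{2.2}$$
$$0\le S^n_t-S^n_{t-1}\le\beta^n_t.\tag{2.3}$$

This is model (M0) in cumulative variables. An *exact formulation* is a linear system in $U$ and auxiliary variables, with some variables required to be integer, whose projection onto $U$ is $\mathcal F$. With objective $Z(U)$, it has the same optimal vectors and the same optimal value as (M).

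Define the *effective size* $q_n$ as $\alpha^n$ times the product of the $e^k$ over the upstream stages $k$ that are not on the path from $n$ to $0$. It is proportional to the number of final products that one container of item $n$ supports. Both $q_n$ and $q_nw^n$ are integers, and $E^n=q_{s(n)}/q_n$. Let $\mathcal Q=\{q_1,\dots,q_N\}$ and $\kappa=|\mathcal Q|$.

Put $y_n=q_nU^n$, $x^n_0=0$ and $x^0_t=q_0S^0_t$. For increasing $t$, and for decreasing $n$ within each period, define

$$x^n_t=\left\lfloor\ \min\left\{\begin{array}{l}x^n_{t-1}+q_n\beta^n_t\\ x^{s(n)}_{t-1}+(q_n-1-q_nw^n)+y_n\\ x^k_t+q_k(V^k_0+w^k),\quad k\in P(n)\end{array}\right\}\right\rfloor_{q_n}.\tag{2.4}$$

**Lemma 2.1.** *A vector $U\in\mathbb Z_+^N$ is in $\mathcal F$ if and only if $x^k_t\ge x^0_t-q_k(V^k_0+w^k)$ for all $k\in P(0)$ and all $t$.*

*Proof.* For integers, (2.2) is equivalent to $S^n_t\le U^n+\lceil E^nS^{s(n)}_{t-1}-w^n\rceil$. Thus the three lines of (2.4) express, in order, the upper bound in (2.3), constraint (2.2), and constraint (2.1) for the predecessors of $n$. By induction, every solution of (2.1)–(2.3) has $q_nS^n_t\le x^n_t$. This proves necessity.

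For sufficiency take $S^n_t=x^n_t/q_n$. Only $x^n_t\ge x^n_{t-1}$ remains to be checked. For $t=1$, all terms in (2.4) are nonnegative. For $t>1$, the first term is at least $x^n_{t-1}$. By induction each other term is at least its counterpart in period $t-1$, which is at least $x^n_{t-1}$. □

Let $B=\max_n\sum_t\beta^n_t$. Then $0\le x^n_t\le q_nB$. The values $x^n_t$ are nondecreasing in $U$, and replacing $U^n$ by $\min\{U^n,B\}$ does not change them.

We view (2.4) as an acyclic network. It has $\nu=NT$ nodes $v=(n,t)$, with $q_v=q_n$, and a source $o$ with $x_o=0$. Each term of (2.4) is an arc. A term involving a known value $x^n_0$ or $x^0_t$ is an arc from $o$, with that value included in its constant. There are at most $3NT$ arcs, and

$$x_v=\Big\lfloor\min_{a=(u,v)}(x_u+c_a+m_a\cdot y)\Big\rfloor_{q_v}.\tag{2.5}$$

Here $c_a\ge0$ is an integer. The vector $m_a$ is the $n$th unit vector if the term contains $y_n$, in which case we say that $a$ has *label* $n$. Otherwise $m_a=0$. For a path $\gamma$, the sums along it are $c(\gamma)$ and $m(\gamma)$, and its *length* is $c(\gamma)+m(\gamma)\cdot y$.

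By Lemma 2.1, $U\in\mathcal F$ if and only if $x_v\ge\tau_v$ for all $v$. The $\tau_v$ are known integers, taken to be zero where the lemma imposes no condition.

## 3. MODEL SOLUTION

### 3.1 Transformation

**Theorem 3.1.** *For every instance of (M), one can construct in time polynomial in $|I|$ an exact formulation whose number of integer variables is at most*

$$\min\{\,NT+N,\ \ O(\kappa2^\kappa N\log(2NT))\,\}.$$

*The implied constant is absolute.*

(The proof is in Appendix 3.)

With boundedly many effective sizes, the count is $O(N\log(2NT))$. With fixed $N$ and arbitrary sizes, it is $O(\log(2T))$.

Although (2.5) rounds $NT$ times, all these roundings can be expressed through a list of quantities that does not grow with $T$. For $J\subseteq\mathcal Q$, let $R_J(x)$ be obtained from $x$ by applying $\lfloor\cdot\rfloor_q$ for each $q\in J$, largest first. In particular $R_\emptyset(x)=x$. Define the vector $z(U)$ by

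$$z_{n,J}(U)=R_J(y_n),\qquad 1\le n\le N,\quad J\subseteq\mathcal Q.$$

Its dimension is $d=N2^\kappa$.

A *table* assigns a $u$–$v$ path $\gamma_{uv}$ to every pair $u\ne v$ for which one exists. It *fits* $y$ if all its paths are shortest for $y$. The theorem rests on two lemmas.

**Lemma 3.1.** *There is a polynomial-time algorithm that turns each $\mu\in\{0,\dots,\nu^3\}^N$ into a table, such that every $y$ is fitted by at least one of these tables.*

**Lemma 3.2.** *There is a deterministic procedure that, given a table, accepts or rejects a point $z\in\mathbb Q^d$. It examines $z$ only by asking whether $\phi(z)\ge0$, for affine functions $\phi$ with integer coefficients. It runs in time polynomial in $|I|$, $d$ and the encoding length of $z$. Moreover:*

*(a) each $\phi$ has a name of $O(\kappa\log(2\nu))$ bits, from which it can be computed, given the table, in time polynomial in $|I|$ and $d$;*

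*(b) if the procedure accepts $z(U)$, then $U\in\mathcal F$;*

*(c) if $U\in\mathcal F$ and the table fits $y$, then the procedure accepts $z(U)$.*

(The proofs are in Appendices 1 and 2.)

The answers in an accepting run define a polyhedron, and the whole run can be recovered from one vertex of its bounded part. That vertex is specified by $d$ names. The binary variables of the formulation store these names and $\mu$.

### 3.2 Solution Time

**Theorem 3.2.** *Model (M) can be solved in time $(2NT)^{O(\kappa2^\kappa N)}|I|^{O(1)}$. In particular, it is solvable in polynomial time for every fixed $N$.*

(The proof is in Appendix 3.)

For comparison, enumerating the card vectors takes $(B+1)^N$ trials, which is exponential in $|I|$ even for fixed $N$.

## 4. MODEL SPECIALIZATION

We now consider two classes of instances. In the first, a simple explicit formulation is available. In the second, the bounds above cannot be improved much.

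### 4.1 A Mode with a Small Common Multiple

Let $L$ be the least common multiple of $q_1,\dots,q_N$. Put $p_n=L/q_n$ and $p=\max_np_n$. The following model is valid for every instance, and it is small when $p$ is small.

Use an integer $K^n\ge0$ and $\lceil\log_2p_n\rceil$ binary variables $\sigma^n_i$, $i=0,1,\dots$, with

$$U^n=p_nK^n+\sum_i2^i\sigma^n_i,\qquad \sum_i2^i\sigma^n_i\le p_n-1.\tag{4.1}$$

For each node $v\ne o$ and each $\rho\in\{0,q_v,\dots,L-q_v\}$, use a continuous variable $\xi_{v,\rho}$ with

$$0\le\xi_{v,\rho}\le B,\qquad \rho+L\xi_{v,\rho}\ge\tau_v.\tag{4.2}$$

At the source there is only $\xi_{o,0}=0$.

Take an arc $a=(u,v)$ with label $n$, a residue $\rho$ at $u$, and $j\in\{0,\dots,p_n-1\}$. Write $\lfloor\rho+c_a+q_nj\rfloor_{q_v}=\rho'+L\delta$, with $0\le\rho'<L$ and $\delta\in\mathbb Z_+$. Impose

$$\xi_{v,\rho'}\le\xi_{u,\rho}+\delta+K^n+B\,\Delta(\sigma^n,j).\tag{4.3}$$

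Here $\Delta(\sigma^n,j)$ is the Hamming distance between $\sigma^n$ and the binary digits of $j$, which is affine in $\sigma^n$. For an unlabelled arc, take $j=0$ and omit the last two terms.

**Theorem 4.1.** *System (4.1)–(4.3) is an exact formulation. It has $O(NTp^2)$ constraints and $N+\sum_n\lceil\log_2p_n\rceil$ integer variables.*

If every $E^n=1$, then every $p_n=1$, and we recover the count $N$ of [4, Theorem 4.1].

**Theorem 4.2.** *Suppose (M) is feasible, with optimal value $Z_0$. Minimize $Z$ over (4.1)–(4.3), with $\sigma=0$ and $K$ continuous, and set $\hat U^n=p_n\lceil K^n\rceil$. Then $\hat U\in\mathcal F$ and*

$$Z(\hat U)<Z_0+2\sum_nC^np_n.$$

*For a fixed tree and fixed $\alpha^n,e^n,C^n$, the relative error tends to zero as $\max_tX^0_t\to\infty$.*

(Both proofs are in Appendix 4.)

The corresponding asymptotic result [4, Theorem 4.4] assumes that every $1/E^n$ is an integer. Under that assumption, the method of [4] has the advantages of a smaller linear program and a smaller additive error bound.

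### 4.2 A Two-Level Assembly Mode

Call an instance *two-level* if $P(0)=\{1\}$, $P(1)=\{2,\dots,N\}$, $\alpha^0=\alpha^1=1$, and all $e^n=1$ and $W^n_0=0$. In such an instance $q_n=\alpha^n$.

**Theorem 4.3.** *For all integers $\ell\ge1$, $r\ge0$ and $h\ge1$, there is a two-level instance with*

$$N=2\ell+r+4,\qquad \kappa\le r+4,\qquad T=O(\ell(r+1)2^r3^h),\qquad \log_2L\le4\cdot2^rh,$$

*for which every exact formulation has at least $\ell2^rh$ integer variables. This holds for formulations of any size, even if convex constraints are allowed.*

To compare this with Theorem 3.1, let $\kappa\ge4$, $N\ge2\kappa$ and $T\ge c(N2^\kappa)^3$, where $c$ is a large absolute constant. Take $r=\kappa-4$, $\ell=\lfloor(N-\kappa)/2\rfloor$ and $h=\lfloor\frac13\log_3T\rfloor$. Among instances with at most $N$ upstream stages, $T$ periods and $\kappa$ effective sizes, the worst-case number of integer variables needed therefore lies between

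$$\Omega(2^\kappa N\log T)\qquad\text{and}\qquad O(\kappa2^\kappa N\log T).$$

Theorem 4.1 is optimal within a constant factor on the instances with $\ell\ge r$. There it uses at most $N(2+\log_2L)\le42\,\ell2^rh$ integer variables.

**Theorem 4.4.** *Model (M) is NP-hard, even for two-level instances with $N=O(\log T)$. Under the Exponential Time Hypothesis, it cannot be solved in time $f(N)|I|^{o(2^N)}$ for any computable function $f$.*

(Both proofs are in Appendix 6.)

The proofs store many digits in one card count. Fix $G\ge2$ and $r\ge0$, and define

$$b_0=\Lambda_0=G,\qquad b_{j+1}=3\Lambda_j-1,\qquad \Lambda_{j+1}=\Lambda_jb_{j+1},\qquad \Lambda=\Lambda_r.$$

Since $3\Lambda_{j+1}\le(3\Lambda_j)^2$, we have $3\Lambda\le(3G)^{2^r}$. For $J\subseteq\{b_1,\dots,b_r\}$, let $D_J(u)\in\{1,\dots,G\}$ be the residue of $R_J(u)$ modulo $G$. We call these $2^r$ numbers the *digits* of $u$.

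**Lemma 4.1.** *There is an affine function $\theta$ such that, for every $a\in\{1,\dots,G\}^{2^r}$, the value $\theta(a)$ lies in $\{1,\dots,\Lambda\}$ and $D_J(\theta(a))=a_J$ for all $J$.*

A *clause* on integers $u_1,\dots,u_\ell$ is a condition of the form "$D_J(u_i)\ne a$ or $D_{J'}(u_{i'})\ne a'$", where $a,a'\in\{1,\dots,G\}$. Its two halves may coincide.

Call $U\in\mathbb Z_+^N$ *restricted* if it vanishes outside stages $2,\dots,2\ell+1$ and $U^{2i}+U^{2i+1}\le\Lambda$ for $1\le i\le\ell$. For $u\in\{0,\dots,\Lambda\}^\ell$, let $U[u]$ be the restricted vector with $U^{2i}=u_i$ and $U^{2i+1}=\Lambda-u_i$.

**Lemma 4.2.** *Given $\chi$ clauses, one can construct a two-level instance whose feasible restricted vectors are exactly the $U[u]$ for which $u$ satisfies all the clauses. It has $N=2\ell+r+4$, $\kappa\le r+4$, $L=2\Lambda$ and $\chi\le T=O((r+1)\chi+\ell)$. The construction takes time polynomial in $\ell$, $2^r$, $\log G$ and $\chi$.*

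(Both proofs are in Appendix 5.)

## 5. CONCLUSION

For a given assembly tree, the Kanban model needs only logarithmically many integer variables in the horizon and can be solved in polynomial time. In the worst case, the number of integer variables must grow exponentially with the number of effective container sizes.

Theorem 3.1 is a structural result. Its formulation has polynomial size but is much larger than (M0), and we make no claim about its performance in a solver. Theorem 4.1 is the more likely candidate for practical use. Closing the factor $\kappa$ between our bounds remains open, as does the extension to distribution networks.

## APPENDIX 1: Proof of Lemma 3.1

Given $\mu$, solve the following linear program. It has one unit $u$–$v$ flow $\varphi^{uv}$ for each pair in a table:

$$\min\sum_{u,v}\sum_ac_a\varphi^{uv}_a\qquad\text{subject to}\qquad\sum_{u,v}\sum_am_a\varphi^{uv}_a=\mu.$$

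Decompose each optimal flow into paths, and let $\gamma_{uv}$ be the first path of positive weight. If the program is infeasible, return any table.

Fix $y$. Choose a shortest path for each pair, and let $\mu$ be the sum of their vectors $m(\gamma)$. There are at most $\nu^2$ pairs and each path has at most $\nu$ arcs, so $\mu$ is in the stated range.

The chosen paths are feasible for the program. The total length of any feasible solution equals its objective value plus $\mu\cdot y$. Hence the computed optimum has total length at most the sum of the shortest-path distances. No unit flow is shorter than the corresponding distance, so equality holds for every pair. Every path of positive weight is therefore shortest. □

## APPENDIX 2: Proof of Lemma 3.2

In affine functions of $z$, the symbol $y_n$ stands for the coordinate $z_{n,\emptyset}$.

**Symbolic rounding.** Let $F=\sum\lambda_{n,J}z_{n,J}+b$, with integers $b$ and $\lambda_{n,J}\ge0$. Let $q\in\mathcal Q$, and suppose that all elements of $J$ exceed $q$ whenever $\lambda_{n,J}>0$. Define

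$$[F]_q=\sum\lambda_{n,J}\,z_{n,J\cup\{q\}}+\lfloor b\rfloor_q.$$

At $z=z(U)$ we have $z_{n,J\cup\{q\}}=\lfloor z_{n,J}\rfloor_q$ for these $J$. So $[F]_q(z)$ is a multiple of $q$, and

$$0\le F(z)-[F]_q(z)\le\Big(1+\sum\lambda_{n,J}\Big)(q-1).\tag{A.1}$$

**Forms.** The only *form* of $o$ is $0$. Call $u$ a *parent* of $v$ if there is a $u$–$v$ path and either $u=o$ or $q_u>q_v$. If $f$ is a form of a parent $u$ of $v$, and $i$ is an integer with $|i|\le\nu$, then

$$\big[f+c(\gamma_{uv})+m(\gamma_{uv})\cdot y\big]_{q_v}+iq_v\tag{A.2}$$

is a form of $v$.

By induction, a form of $v$ uses only coordinates with $\min J=q_v$, so the bracket is always defined. Its coefficients are nonnegative integers. Their sum counts the labelled arcs on an $o$–$v$ path, and so is at most $\nu$.

Sizes strictly decrease from parent to child. A form is therefore determined by the table and a list of at most $\kappa$ pairs $(v,i)$, which takes $O(\kappa\log(2\nu))$ bits.

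**The procedure.** Set $f_o=0$ and process the other nodes in topological order. At node $v$, put $g_a=f_u+c_a+m_a\cdot y$ for each entering arc $a=(u,v)$.

List the candidates (A.2), taking each parent $u$ with its already chosen form $f_u$, and each $|i|\le\nu$. Choose as $f_v$ the first candidate $f$ such that

$$g_a(z)-f(z)\ge0\ \text{ for all }a,\qquad g_a(z)-f(z)-q_v<0\ \text{ for some }a.\tag{A.3}$$

Reject if there is no such candidate. After the last node, accept if and only if $f_v(z)-\tau_v\ge0$ for all $v$.

There are $O(\nu^2)$ candidates per node, so the running time is polynomial. Each question is determined by its type, an arc or node, and at most two forms. This proves (a).

**Proof of (b).** Let $z=z(U)$. Suppose that $f_u(z)=x_u$ at all earlier nodes. Each candidate takes a value in $q_v\mathbb Z$. By (2.5), it satisfies (A.3) exactly when that value is $x_v$. Thus every chosen form has $f_v(z)=x_v$, and acceptance implies $U\in\mathcal F$.

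**Proof of (c).** It suffices to show that at each node $v$ some candidate has value $x_v$. Put $q=q_v$.

Starting at $v$, follow backwards arcs that attain the minimum in (2.5). Stop at the first node $u$ that is the source or has $q_u>q$. This node is a parent of $v$. The path traced has at most $\nu$ arcs, and all its nodes after $u$ have size at most $q$. Rounding along it therefore loses at most $\nu(q-1)$.

The path traced is at least as long as $\gamma_{uv}$, because the table fits $y$. On the other hand, rounding never increases a value, so $x_v$ is at most $x_u$ plus the length of $\gamma_{uv}$. With $F=f_u+c(\gamma_{uv})+m(\gamma_{uv})\cdot y$, we obtain

$$F(z)-\nu(q-1)\le x_v\le F(z).$$

By (A.1), $x_v-[F]_q(z)$ lies between $-\nu(q-1)$ and $(\nu+1)(q-1)$. It is a multiple of $q$, so it equals $iq$ with $|i|\le\nu$. This gives the required candidate. □

## APPENDIX 3: Proofs of Theorems 3.1 and 3.2

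**Transcripts.** Given a run of the procedure, write $\phi\ge0$ for each question answered yes, and $\phi\le-1$ for each question answered no. Call this linear system the *transcript*. It has two properties.

- An integer point satisfies the transcript of its own run.
- Every rational point that satisfies a transcript produces the same run, for the same table. This holds because the procedure is deterministic.

**Certificates.** A *certificate* consists of a vector $\mu$ and the names of $d$ equations. Each equation has one of the forms

$$\phi=0,\qquad \phi=-1,\qquad z_{n,J}=0,\qquad z_{n,J}=q_nB.$$

By Lemma 3.2(a), certificates can be written with

$$O\big(N\log(2\nu)+d\kappa\log(2\nu)\big)=O(\kappa2^\kappa N\log(2NT))$$

bits.

To *decode* a certificate, compute the table of $\mu$, solve the $d$ equations for a point $z^*$, and run the procedure on $z^*$. If it accepts, output the transcript. If it rejects, or the certificate is malformed, or the equations have no unique solution, output $0\ge1$. Decoding takes time polynomial in $|I|$ and $d$.

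**Claim.** *A vector $U\in\{0,\dots,B\}^N$ is in $\mathcal F$ if and only if $z(U)$ satisfies the output of some certificate.*

If $z(U)$ satisfies an output, it produces the same accepting run as $z^*$. Then $U\in\mathcal F$ by Lemma 3.2(b).

Conversely, let $U\in\mathcal F$. By Lemma 3.1, choose $\mu$ whose table fits $y$. The run on $z(U)$ accepts, by Lemma 3.2(c). Its transcript, together with the bounds $0\le z_{n,J}\le q_nB$, defines a polytope containing $z(U)$. A vertex $z^*$ of this polytope is the unique solution of $d$ equations of the permitted forms. Since $z^*$ satisfies the transcript, decoding the resulting certificate outputs that same transcript. The claim follows.

**The formulation.** Introduce $d$ integer variables $\zeta_{n,J}$. For each $n$, impose

$$z_{n,\emptyset}=q_n\zeta_{n,\emptyset},\qquad 0\le\zeta_{n,\emptyset}\le B.\tag{A.4}$$

For $J\ne\emptyset$ and $q=\min J$, impose

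$$z_{n,J}=q\zeta_{n,J},\qquad 0\le z_{n,J\setminus\{q\}}-z_{n,J}\le q-1.\tag{A.5}$$

These constraints say exactly that $z=z(\tilde U)$, where $\tilde U^n=\zeta_{n,\emptyset}$. Require also that $U$ be integer and $U\ge\tilde U$.

Represent the certificate by binary variables. With the instance fixed, the decoder can be converted in polynomial time into a Boolean circuit of AND and NOT gates. Pad its output to a fixed number of inequalities. Write each coefficient and constant as a difference of two binary numbers of fixed length.

Give each gate a continuous variable $\eta$. For a NOT gate with input $\eta'$, impose $\eta=1-\eta'$. For an AND gate with inputs $\eta',\eta''$, impose

$$\eta\ge0,\qquad \eta\le\eta',\qquad \eta\le\eta'',\qquad \eta\ge\eta'+\eta''-1.$$

Binary inputs force every gate variable to take its correct Boolean value.

The statement that $z$ satisfies the output is now linear in the output bits and their products with coordinates of $z$. For a bit $\eta$ and a coordinate $z_j\in[0,\bar z]$, replace the product by a continuous variable $\pi$ with

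$$0\le\pi\le\bar z\eta,\qquad z_j-\bar z(1-\eta)\le\pi\le z_j.$$

These inequalities force $\pi=\eta z_j$.

By the claim and the remarks after Lemma 2.1, the resulting formulation is exact. Its integer variables are $U$, $\zeta$ and the certificate bits, so there are $O(\kappa2^\kappa N\log(2NT))$ of them.

If $2^\kappa\le T$, then $d\le NT$ and the construction is polynomial in $|I|$. We return this formulation or (M0), whichever has fewer integer variables. If $2^\kappa>T$, then $NT+N<2N2^\kappa$, and (M0) already meets the stated bound. This proves Theorem 3.1.

**Solution time.** Enumerate the $(2NT)^{O(\kappa2^\kappa N)}$ certificates. For each one, minimize $Z(\tilde U)$ subject to its output and (A.4)–(A.5). This is an integer program in $d$ variables. Kannan's algorithm [8] solves it in time $d^{O(d)}$ times a polynomial in its encoding length. Since $d\log d=O(\kappa2^\kappa N\log(2N))$, this factor is absorbed in the stated bound.

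By the claim and $C^n>0$, the best solution found is optimal for (M). If none is found, (M) is infeasible. This proves Theorem 3.2. □

## APPENDIX 4: Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** The counts follow from the construction. We treat labelled arcs; for unlabelled arcs, omit $K^n$, $j$ and $y_n$.

Let $U\in\mathcal F$. Define $K$ and $\sigma$ by (4.1), and put $\xi_{v,\rho}=\lceil(x_v-\rho)/L\rceil$. Then (4.2) holds. Constraint (4.3) is immediate when $\Delta\ge1$. When $\Delta=0$, we have $y_n=LK^n+q_nj$ and $\rho+L\xi_{u,\rho}\ge x_u$. Hence

$$\rho'+L(\xi_{u,\rho}+\delta+K^n)=\lfloor\rho+L\xi_{u,\rho}+c_a+y_n\rfloor_{q_v}\ge x_v.$$

The expression in parentheses is an integer, so (4.3) follows.

Conversely, take a solution of (4.1)–(4.3), and compute $x$ from its vector $U$. Write $x_v=\rho_v+L\eta_v$, with $0\le\rho_v<L$ and $\eta_v$ an integer. We show by induction that $\xi_{v,\rho_v}\le\eta_v$. This holds at the source.

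Let $a=(u,v)$ attain the minimum in (2.5). Consider (4.3) for $\rho=\rho_u$ and the value $j$ encoded by $\sigma^n$. We have $x_v=\rho'+L(\eta_u+\delta+K^n)$. Thus $\rho_v=\rho'$ and

$$\xi_{v,\rho_v}\le\xi_{u,\rho_u}+\delta+K^n\le\eta_v.$$

Now (4.2) gives $x_v\ge\tau_v$ for all $v$, so $U\in\mathcal F$. □

**Theorem 4.2.** Round each coordinate $U^n$ of an optimal vector up to a multiple of $p_n$. The result is in $\mathcal F$ and has $\sigma=0$. The linear program therefore has value less than $Z_0+\sum_nC^np_n$.

Increasing $K$ preserves (4.2)–(4.3). Rounding it up thus gives a vector in $\mathcal F$, at an additional cost less than $\sum_nC^np_n$.

Finally, for $k\in P(0)$, constraints (2.1) and (2.2) imply $U^k+V^k_0+1>E^kX^0_t$. Hence $Z_0>C^k(E^k\max_tX^0_t-1)$, which proves the last assertion. □

## APPENDIX 5: Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** For $r=0$, take $\theta(a)=a_\emptyset$. Suppose that $\theta_j$ has been constructed for $r=j$, and put $b=b_{j+1}$. Given $a$, define

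$$u'=\theta_j\big((a_J)_J\big),\qquad u''=\theta_j\big((a_{J\cup\{b\}})_J\big),\qquad u=u'+3\Lambda_j(\Lambda_j-u''),$$

where $J$ ranges over the subsets of $\{b_1,\dots,b_j\}$. The value $u$ is affine in $a$.

With $t=\Lambda_j-u''$, we have $u=bt+(t+u')$. Here $0\le t<\Lambda_j$ and $1\le t+u'<b$. Therefore $1\le u\le\Lambda_{j+1}$, and

$$u\equiv u',\qquad \lfloor u\rfloor_b=bt\equiv u''\pmod{\Lambda_j}.$$

For these $J$, the digit $D_J$ depends only on its argument modulo $\Lambda_j$. Also $D_{J\cup\{b\}}(u)=D_J(\lfloor u\rfloor_b)$. So $u$ has the required digits, and we set $\theta_{j+1}(a)=u$. □

**Lemma 4.2.** Give stages $2,\dots,2\ell+1$ container size $1$, and call them *counters*. Add $r+3$ *rounding stages* with sizes $b_0,\dots,b_r,\Lambda,2\Lambda$. Then $N$, $\kappa$ and $L$ are as stated. Throughout the proof, $U$ is restricted.

A *program* starts with $x=0$ and applies a sequence of instructions of three kinds:

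- add an integer constant;
- add $U^k$, for a counter $k$;
- replace $x$ by $\lfloor x\rfloor_{q_k}$, for a rounding stage $k$.

*Step 1: an instance can execute any program.* We build an instance in which $U$ is feasible exactly when the program's output is nonnegative. There will be one initial period, followed by one to three periods per instruction.

Put $H=4LT$ and $V^1_0=H$. For $k\ge2$, put $V^k_0=2L/q_k$. The demands are $X^0_1=H$ and $X^0_T=\max\{\Theta,0\}$, with zero in between. The integer $\Theta$ is chosen below. Every capacity equals $H$ unless stated otherwise.

Write $x_t=x^1_t$ and $\omega^k_t=x^k_t+2L$. Define $\psi_k(x)=\lceil x\rceil_{q_k}+y_k+2L$. Since $U$ is restricted,

$$x+2L\le\psi_k(x)\le x+4L.\tag{A.6}$$

Recursion (2.4) becomes

$$\omega^k_t=\min\{\omega^k_{t-1}+q_k\beta^k_t,\ \psi_k(x_{t-1})\},\qquad x_t=\min\{x_{t-1}+\beta^1_t,\ x^0_{t-1},\ \min_k\omega^k_t\}.$$

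Thus $x_1=0$, and by induction $x_t\le\psi_k(x_{t-1})\le4Lt\le H$. Terms containing a capacity $H$ can therefore be omitted. So can the term $x^0_{t-1}=H$ for $t\ge2$. By Lemma 2.1, $U$ is feasible if and only if $x_T\ge\Theta$.

We use two kinds of block.

(i) Take one period, with $\beta^1_{t+1}=c\bmod L$. By (A.6), $x_{t+1}=x_t+(c\bmod L)$.

(ii) Take two periods, with $\beta^k_{t+2}=0$ for one chosen stage $k\ge2$. Then $\omega^k_{t+1}=\psi_k(x_t)$ and $x_{t+1}\ge x_t+2L$. For every $j$ we get $\psi_j(x_{t+1})\ge x_t+4L\ge\psi_k(x_t)$. Hence $x_{t+2}=\psi_k(x_t)$.

Block (i) adds a constant, and block (ii) for a counter adds $U^k$. For a rounding stage, adding $1-q_k$ and then using block (ii) gives $\lfloor x\rfloor_{q_k}$.

Each instruction is realized up to an added multiple of $L$ that is independent of $x$ and $U$. All instructions commute with translation by $L$. So $x_T$ equals the program's output plus a known constant, which we take as $\Theta$.

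*Step 2: a program can test one digit.* Call a map $\pi:\mathbb Z\to\mathbb Z$ a *test of width $b$* for a set $A$ if, for all $x$,

$$-b\le\pi(x)-x<b,\qquad\text{and}\qquad \pi(x)\ge x\iff x\in A.$$

The map $\pi(x)=\lfloor x-a-1\rfloor_G+a+G-1$ satisfies

$$\pi(x)-x=G-2-\big((x-a-1)\bmod G\big).$$

It is therefore a test of width $G$ for $\{x:x\not\equiv a\pmod G\}$.

Now let $\pi$ be a test for $A$ of width at most $b$, and define

$$\pi'(x)=\big\lfloor\pi(\lfloor x\rfloor_b)\big\rfloor_b+b-1.$$

This equals $\lfloor x\rfloor_b+b-1$ if $\lfloor x\rfloor_b\in A$, and $\lfloor x\rfloor_b-1$ otherwise. So $\pi'$ is a test of width $b$ for $\{x:\lfloor x\rfloor_b\in A\}$.

Apply this construction for each $b\in J$, in increasing order. We obtain a test $\pi_{J,a}$ for $\{x:D_J(x)\ne a\}$. It has width at most $\Lambda$, uses $O(r+1)$ instructions, and commutes with translation by $\Lambda$.

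*Step 3: a program can test the clauses.* First assume that $U=U[u]$. For the condition $D_J(u_i)\ne a$, use the following routine:

1. Add $U^{2i}$.
2. Apply $\pi_{J,a}$.
3. Add $U^{2i+1}-\Lambda$.
4. Round down to a multiple of $\Lambda$.

It sends $x\in\Lambda\mathbb Z$ to $x+\lfloor\pi_{J,a}(u_i)-u_i\rfloor_\Lambda$. This is $x$ if the condition holds, and $x-\Lambda$ otherwise.

For a clause, run the routines for its two halves, add $\Lambda$, and round down to a multiple of $2\Lambda$. This sends $x\in2\Lambda\mathbb Z$ to $x$ if the clause holds, and to $x-2\Lambda$ otherwise.

Process all the clauses in turn, starting from $0$. The result is $-2\Lambda$ times the number of violated clauses. End the program by adding $\sum_i(U^{2i}+U^{2i+1}-\Lambda)$.

Now let $U$ be any restricted vector, and put $u_i=U^{2i}$. Then $U\le U[u]$. All instructions are nondecreasing in $x$ and $U$, so the value before the final addition is at most zero. The final addition is also at most zero, and it vanishes only if $U=U[u]$. The output is therefore nonnegative exactly when $U=U[u]$ and all clauses hold.

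The program has $O((r+1)\chi+\ell)$ instructions, and all numbers have $O(2^r\log G+\log T)$ bits. Step 1 completes the proof. □

## APPENDIX 6: Proofs of Theorems 4.3 and 4.4

**Theorem 4.3.** Take $G=3^h$. Let $\Gamma$ be the set of $a\in\{1,\dots,G\}$ such that $a-1$ has only the ternary digits $0$ and $2$. Then $|\Gamma|=2^h$. The average of two distinct members of $\Gamma$ is an integer in $\{1,\dots,G\}\setminus\Gamma$.

Apply Lemma 4.2 to the clauses $D_J(u_i)\ne a$, for all $i$, all $J$ and all $a\notin\Gamma$. There are at most $\ell2^r3^h$ clauses, which gives the bound on $T$. Also

$$\log_2L\le2^r(h+1)\log_23\le4\cdot2^rh.$$

For $a=(a^1,\dots,a^\ell)\in\{1,\dots,G\}^{\ell2^r}$, put $\Phi(a)=U[\theta(a^1),\dots,\theta(a^\ell)]$. By Lemmas 4.1 and 4.2, the map $\Phi$ is affine, and $\Phi(a)\in\mathcal F$ exactly when all entries of $a$ lie in $\Gamma$. This gives $2^{\ell2^rh}$ points of $\mathcal F$ such that the midpoint of any two is outside $\mathcal F$.

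We finish with the parity argument of [12]. Lift each of these points to a solution of a given exact formulation. If there are fewer than $\ell2^rh$ integer variables, two of the lifts agree modulo $2$ on all of them. By convexity their midpoint is again a solution. Its projection is outside $\mathcal F$, a contradiction. □

**Theorem 4.4.** Consider the problem of deciding whether a graph on $\{1,\dots,G\}$ has a clique of size $k\le G$. By adding vertices adjacent to all others, we may assume that $k=2^r\ge2$; this at most doubles $k$.

Take $\ell=1$. For all $J\ne J'$, and all vertices $a,a'$ that are equal or nonadjacent, use the clause "$D_J(u_1)\ne a$ or $D_{J'}(u_1)\ne a'$". By Lemma 4.1, some $u_1\in\{0,\dots,\Lambda\}$ satisfies all the clauses exactly when the graph has a $k$-clique.

Apply Lemma 4.2. Give the two counters cost $1$ and all other stages cost $\Lambda+1$. A vector satisfies $\sum_nC^nU^n\le\Lambda$ if and only if it is restricted. Hence $\mathcal F$ contains a vector with $Z(U)\le Z(0)+\Lambda$ exactly when the clique exists.

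The reduction takes time $G^{O(1)}$. It has $N=r+6$ and $T\ge\binom k2$, so $N=O(\log T)$. This proves NP-hardness.

Since $2^N=64k$, an algorithm with running time $f(N)|I|^{o(2^N)}$ would decide the clique problem in time $f'(k)G^{o(k)}$ for a computable function $f'$. Chen, Huang, Kanj and Xia [5] proved that no such algorithm exists under the Exponential Time Hypothesis. □
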